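# Voltage Weights in Plug-and-Play Economic Dispatch of DC Microgrids: The Sharp Limit $e^{2\pi}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based secondary control achieves economic dispatch in a dc microgrid without knowledge of the electric network. The voltage average that it regulates, however, has the weights $1/\alpha_i$, where $\alpha_i$ is the quadratic cost coefficient of generator $i$. This article asks which other positive weights $w_i$ can be prescribed. The networks have arbitrary size and topology, constant impedance and current loads, and a known bound on the $L/R$ ratio of their lines. Let $\rho$ be the ratio of the largest to the smallest product $w_i\alpha_i$. For $\rho<e^{2\pi}\approx535.49$, we construct one distributed controller that attains exact dispatch and exact voltage regulation on every such network. For each $\rho>e^{2\pi}$, there are generators for which no finite-dimensional linear time-invariant controller using the generator currents does so, even a centralized one. For two generators, the admissible costs and weights are determined up to their boundary. Without a bound on $L/R$, only $\rho=1$ is possible. The positive result extends locally to nonquadratic costs and to constant power loads dominated by the local conductance.

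## I. Introduction

The generators of a dc microgrid can share current in a prescribed way only if their voltages differ. A secondary controller therefore regulates an average of these voltages. The weights of this average determine which generators stay closest to the nominal voltage, so an operator would like to choose them according to the loads being served.

The port-Hamiltonian controller of Abdolmaleki and Bergna-Diaz [1] equalizes the incremental costs and needs no information about the electric network. Its voltage weights, however, are fixed by the costs. A change of fuel price then changes the voltage objective, and the plain average is available only if all the quadratic cost coefficients agree. It is natural to ask whether this restriction comes from the design method or from network independence itself.

### A. Existing Literature and Research Gap

The same restriction appears in proportional current sharing, where the network-independent designs [2]–[4] weight each voltage by the share of its generator. The plain average is regulated in [5], with a design based on a model of the given network. In [6], stability with the plain average is proved for resistive lines if the shares are equal or the electric and communication Laplacians satisfy a commutation condition. The topology-independent analysis of power sharing in [7] uses leaky integrators, which leave a voltage error. The recent work [8] combines power dispatch with the plain average, under stability conditions that involve the power flow of the given network.

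Converse passivity theorems [9] show that stability against all passive systems forces passivity of the controller. They do not settle our question, because networks with bounded $L/R$ form a much smaller class. For resistive lines, the question is related to the stability of rank-one perturbations of M-matrices, for which sufficient conditions and counterexamples are given in [10], [11]. We know of no earlier study of which weights are compatible with network-independent control.

### B. Contributions

First, we prove an inequality for the generator voltages of networks with nearly resistive lines, uniformly in the network size. It replaces the energy balance when the weights and costs do not match. Second, for $\rho<e^{2\pi}$ and bounded $L/R$, we design a distributed controller that converges globally on every network without constant power loads (Proposition 5). It needs no initialization, and its tuning uses only bounds on $\rho$, on $L/R$, and on the communication spectrum. Third, we derive an obstruction for all finite-dimensional linear time-invariant (LTI) controllers that use the generator currents (Proposition 7). It shows that $e^{2\pi}$ is sharp. Finally, for two generators, we show that such a controller exists if

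$$\ln\frac{\alpha_2}{\alpha_1}\,\ln\frac{w_2}{w_1}<\pi^2,\tag{1}$$

and does not exist if the reverse strict inequality holds.

Several tools are borrowed. Nonlinear homogeneous test functions are familiar from $L^p$-dissipativity [12], and tapered RC lines from phase-shift oscillators [13]. The controller combines dynamic consensus as used in [5], distributed averaging integral control [14], and rational approximation of a fractional integrator [15].

Section II gives the model and the network inequality. Section III treats the controller, and Section IV the obstruction. Case studies and conclusions follow in Sections V and VI.

We write $\mathrm j$ for the imaginary unit, $\mathbb U$ for the closed first quadrant of $\mathbb C$, $\mathbf 1$ for the all-one vector, and $\mathcal I$ for the identity matrix.

## II. Microgrid Modeling and Control Objectives

### A. Electric Network, Generators, and Loads

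We use the model of [1]. There are $n\ge2$ generators, each attached to one bus by an output line. With generator voltages $V_i$ and currents $I_i$, line currents $J_\ell$, and bus voltages $v_k$, the dynamics are

$$
\begin{aligned}
L_i^{\mathcal G}\dot I_i&=V_i-\textstyle\sum_k b^{\mathcal G}_{ki}v_k-R_i^{\mathcal G}I_i,\\
L_\ell\dot J_\ell&=-\textstyle\sum_k b_{k\ell}v_k-R_\ell J_\ell,\\
C_k\dot v_k&=\textstyle\sum_\ell b_{k\ell}J_\ell+\sum_i b^{\mathcal G}_{ki}I_i-G_kv_k-I_k^{\rm cte}-P_k^{\rm cte}/v_k,\\
V_i&=V_{\rm nom}-R_i^DI_i+u_i.
\end{aligned}\tag{2}
$$

Here $[b_{k\ell}]$ and $B=[b^{\mathcal G}_{ki}]$ are the incidence matrices, $R_i^D$ is the droop coefficient, and $u_i$ is the control input.

*Definition 1:* For $0<\tau\le\infty$, the class $\mathcal N_\tau$ consists of all connected networks (2) in which the resistances, inductances, capacitances, and conductances $G_k$ are positive, $P_k^{\rm cte}=0$, and every line, including the output lines, has $L/R\le\tau$. The number of buses and the currents $I_k^{\rm cte}$ are arbitrary.

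The bus admittance matrix $\Gamma(s)$ has positive definite Hermitian part for $\operatorname{Re}s\ge0$. Hence the impedance seen by the generators,

$$Z(s)=\operatorname{diag}\{R_i^{\mathcal G}+sL_i^{\mathcal G}\}+B^\top\Gamma(s)^{-1}B,$$

is analytic there. All entries of $Z(0)$ are positive, since $\Gamma(0)$ is an irreducible nonsingular M-matrix.

Regard generator terminal $i$ as an additional node with voltage $V_i$. For any complex numbers $\phi_k$ assigned to the nodes, Kirchhoff's laws imply that the amplitudes of an incremental solution proportional to $e^{st}$ satisfy

$$\sum_i\bar\phi_iI_i=\sum_{\text{lines }kl}y_{kl}\,\overline{(\phi_k-\phi_l)}\,(v_k-v_l)+\sum_{\text{buses }k}y_k\bar\phi_kv_k,\tag{3}$$

where $y_{kl}=1/(R+sL)$ and $y_k=G_k+sC_k$. For $s\in\mathbb U$ and finite $\tau$,

$$-\arctan(\tau|s|)\le\arg y_{kl}\le0,\qquad y_k\in\mathbb U.\tag{4}$$

### B. Economic Dispatch With Prescribed Voltage Weights

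Generator $i$ has the cost $\alpha_iI_i^2+\beta_iI_i+\gamma_i$, with $\alpha_i>0$, and the incremental cost $\lambda_i=2\alpha_iI_i+\beta_i$. Given weights $w_i>0$, the steady-state objectives are

$$\lambda_1=\dots=\lambda_n,\qquad \sum_iw_i(V_i-V_{\rm nom})=0.\tag{5}$$

Define

$$p_i=\frac1{2\alpha_i},\qquad d_i=\frac{w_i}{p_i},\qquad \rho=\frac{\max_id_i}{\min_id_i}.$$

The case solved in [1] is $\rho=1$. We let $\rho_+\ge\rho$ be a known bound and scale $w$ so that $1\le d_i\le\rho_+$. On $\mathbb C^n$ we use the inner product $\langle a,b\rangle=\sum_ip_i\bar a_ib_i$, its norm $\|\cdot\|$, and the norm $\|a\|_1=\sum_ip_i|a_i|$.

*Definition 2:* A *controller* is a finite-dimensional LTI state-space system with input $I$ and output $V$. It may be centralized, contain constant offsets, and have a prescribed initial state. It is *$\tau$-universal* if, for every network in $\mathcal N_\tau$ and every initial state of the network, $I(t)$ and $V(t)$ converge to limits satisfying (5). The pair $(\alpha,w)$ is *$\tau$-admissible* if such a controller exists.

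### C. Voltage Responses of Nearly Resistive Networks

At low frequencies, the controller of Section III injects currents proportional to $p$ and acts approximately as a shunt admittance at each terminal. The next definition describes this situation.

*Definition 3:* A nonzero $V\in\mathbb C^n$ is a *$\delta$-response* if it is the terminal voltage vector of a network satisfying (3) with $|\arg y_{kl}|\le\delta$, $y_k\in\mathbb U$, and

$$I_i=p_i[\mu-y(V_i+g_i)]\tag{6}$$

for some $\mu\ge0$, $y\in\mathbb U\setminus\{0\}$, and $g\in\mathbb C^n$ with $\|g\|\le\delta\|V\|$.

*Definition 4:* A *test field of degree $m>0$* is a map $\Phi(re^{\mathrm j\theta})=r^me^{\mathrm j\theta}f(\theta)$, where $f=f_1+\mathrm jf_2$ is smooth and $2\pi$-periodic, $f_1,f_2>0$, and the matrix

$$M_f=\begin{bmatrix}mf_1&\tfrac12\big(f_1'+(m-1)f_2\big)\\ \tfrac12\big(f_1'+(m-1)f_2\big)&f_1+f_2'\end{bmatrix}$$

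is positive definite for every $\theta$.

*Proposition 1:* For every test field $\Phi$ there is $\delta>0$ such that all $\delta$-responses satisfy

$$\sum_ip_i\operatorname{Re}\Phi(V_i)>0.\tag{7}$$

If $m=1$, then $\delta$ depends only on $\Phi$. Otherwise it may also depend on $p$.

*Proof:* In the frame $(e^{\mathrm j\theta},\mathrm je^{\mathrm j\theta})$, the real Jacobian of $\Phi$ is

$$D\Phi=r^{m-1}\begin{bmatrix}mf_1&f_1'-f_2\\ mf_2&f_1+f_2'\end{bmatrix},$$

with symmetric part $r^{m-1}M_f$. By compactness of the circle, there is $\gamma\in(0,1)$ such that $f_1,f_2\ge\gamma$ and

$$\operatorname{Re}\big(\overline{D\Phi(v)a}\;a\big)\ge\gamma|D\Phi(v)a|\,|a|\qquad(v\ne0,\ a\in\mathbb C).$$

Integration along a segment gives

$$\operatorname{Re}\big[\overline{(\Phi(v)-\Phi(v'))}(v-v')\big]\ge\gamma|\Phi(v)-\Phi(v')|\,|v-v'|.$$

Segments through the origin are covered by continuity. For $y\in\mathbb U$, we also have

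$$\operatorname{Re}\big(y\,\overline{\Phi(v)}v\big)=|v|^{m+1}(f_1\operatorname{Re}y+f_2\operatorname{Im}y)\ge\gamma|y||v|^{m+1}.$$

Put $\phi_k=\Phi(v_k)$ in (3). If $\delta\le\arcsin\gamma$, every term on the right has nonnegative real part. Substituting (6) gives

$$\mu\sum_ip_i\operatorname{Re}\Phi(V_i)\ge|y|\Big[\gamma\sum_ip_i|V_i|^{m+1}-\delta\max|f|\Big(\sum_ip_i|V_i|^{2m}\Big)^{1/2}\|V\|\Big].$$

The bracket is homogeneous in $V$, so it is positive for all $V\neq0$ when $\delta$ is small. For $m=1$, the condition $\delta\max|f|<\gamma$ suffices. Since $\mu\ge0$, (7) follows. ∎

The constant $e^{2\pi}$ enters through the following field.

*Proposition 2:* If $\rho_+<e^{2\pi}$, there are a test field $\Phi$ of degree one, a nonzero $z\in\mathbb C$, and $\eta_0>0$ such that

$$\operatorname{Re}\Phi(v)\le d\operatorname{Re}(zv)-\eta_0|v|\qquad\text{for all }v\in\mathbb C,\ d\in[1,\rho_+].\tag{8}$$

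*Proof:* Define a $2\pi$-periodic function by

$$f_*(\theta)=\begin{cases}1+\mathrm j-e^{-2\mathrm j\theta},&-\pi/4\le\theta\le0,\\ e^{-2\theta-\pi/2},&-5\pi/4\le\theta\le-\pi/4,\\ e^{2\pi}(1+\mathrm j-e^{-2\mathrm j\theta}),&-2\pi<\theta\le-5\pi/4.\end{cases}$$

Its real and imaginary parts are nonnegative. Its only discontinuity is at $\theta=0$, where the imaginary part jumps upward from $1$ to $e^{2\pi}$. On the outer arcs and the middle arc, respectively, $M_{f_*}$ is a positive multiple of

$$\begin{bmatrix}\sin^2\theta&\sin\theta\cos\theta\\ \sin\theta\cos\theta&\cos^2\theta\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

The jump adds a positive point mass to the lower right entry. Thus, with distributional derivatives, $M_{f_*}$ is a positive semidefinite matrix measure.

The function $\Xi(\theta)=\operatorname{Re}(e^{\mathrm j\theta}f_*(\theta))$ is continuous on the circle. We claim that

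$$\Xi(\theta)\le-d\sin\theta\qquad\text{for all }d\in[1,e^{2\pi}].\tag{9}$$

On the first arc, $\Xi=-\sin\theta$ and $\sin\theta\le0$. On the third, $\Xi=-e^{2\pi}\sin\theta$ and $\sin\theta\ge0$. So (9) holds on both. On the middle arc, put $\theta=-\pi/4-t$ with $t\in[0,\pi]$. The claim becomes

$$e^{2t}\cos(t+\pi/4)\le d\sin(t+\pi/4).$$

Since $(\ln\tan a)'=2/\sin2a\ge2$ on $(0,\pi/2)$, we have $\tan(\pi/4+t)\ge e^{2t}$ on $[0,\pi/4)$. This proves the claim on that interval. On $[\pi/4,3\pi/4]$, the left side is nonpositive and the right side is nonnegative. For $t=\pi-t'$ with $t'\in[0,\pi/4)$, the claim reads $\tan(\pi/4+t')\ge de^{-2\pi}e^{2t'}$, which follows from the same bound. Hence (9) holds.

Choose $b>1$ with $b\rho_+<e^{2\pi}$. For $d\in[b,b\rho_+]$, inequality (9) is strict wherever $\sin\theta\ne0$. It is also strict at $\theta=-\pi$, where $\Xi=-e^{3\pi/2}$. Therefore, for some small $a>0$,

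$$\Xi(\theta)<d(a\cos\theta-\sin\theta)\qquad\text{for all }\theta\text{ and all }d\in[b,b\rho_+].$$

Indeed, the added term is positive for $|\theta|\le\pi/4$, and compactness applies on the rest of the circle. By compactness again, the gap is at least some $2\eta_0>0$.

Convolve $f_*$ with a narrow smooth probability density and add $a'(1+\mathrm j)$, with $a'>0$ small. The resulting $f$ has $f_1,f_2\ge a'$ and $M_f\succeq a'\mathcal I$, so it defines a test field. Since $f_*$ is bounded and $\Xi$ is continuous, $\operatorname{Re}(e^{\mathrm j\theta}f)$ can be kept within $\eta_0$ of $\Xi$. This gives (8) with $z=b(a+\mathrm j)$. ∎

*Assumption 1:* Either (a) $\rho_+<e^{2\pi}$, or (b) $n=2$ and (1) holds.

*Proposition 3:* Under Assumption 1, there are $\delta,\eta\in(0,1)$ such that every $\delta$-response satisfies

$$\big|(tp+(1-t)w)^\top V\big|\ge\eta\|V\|_1\qquad\text{for all }t\in[0,1].\tag{10}$$

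In case (a), $\delta$ and $\eta$ depend only on $\rho_+$.

*Proof:* Write $w_t=tp+(1-t)w$. In case (a), apply (8) to $V_i$ with $d=t+(1-t)d_i$ and sum with the weights $p_i$. By (7), $\operatorname{Re}(z\,w_t^\top V)>\eta_0\|V\|_1$, which proves (10).

In case (b), suppose that no such constants exist. Take normalized violations with $\delta,\eta\to0$ and pass to a convergent subsequence. We obtain $t\in[0,1]$ and $V\ne0$ with $w_t^\top V=0$. By Proposition 1,

$$\sum_ip_i\operatorname{Re}\Phi(V_i)\ge0\quad\text{for every test field }\Phi.\tag{11}$$

Let $X=\ln(p_1/p_2)$ and $Y_t=\ln(w_{t,2}/w_{t,1})$, so that $V_2=-e^{-Y_t}V_1$. The number $Y_t$ lies between $-X$ and $\ln(w_2/w_1)$, so (1) gives $XY_t<\pi^2$. Since

$$\inf_{m>0}\frac{|X+mY_t|}{\sqrt m}=2\sqrt{\max\{XY_t,0\}},$$

some $m>0$ satisfies $|X+mY_t|<2\pi\sqrt m$. With $\theta_1=\arg V_1$, there is then a smooth real $2\pi$-periodic function $\psi$ such that

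$$|\psi'|<2\sqrt m,\qquad\psi(\theta_1+\pi)-\psi(\theta_1)=X+mY_t.$$

For $f=e^\psi$ and degree $m$, the first condition makes $M_f$ positive definite. The second gives $p_1\Phi(V_1)+p_2\Phi(V_2)=0$. Now take $f=(1+\mathrm ja)e^\psi-a'e^{-\mathrm j\theta}$, choosing first $a>0$ and then $a'>0$ sufficiently small. This defines a test field with

$$\sum_ip_i\operatorname{Re}\Phi(V_i)=-a'\sum_ip_i|V_i|^m<0,$$

contrary to (11). ∎

## III. Controller Design, Stability, and Equilibrium Analysis

### A. Communication Network and Lag Filter

The generators communicate over a connected undirected graph with weights $a_{il}$ and Laplacian $\mathcal L$. The matrix $\mathcal H=\operatorname{diag}\{2\alpha_i\}\mathcal L$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and its kernel is spanned by $\mathbf1$. Let its other eigenvalues lie in $[\nu_-,\nu_+]$ with $\nu_->0$, and put $\kappa=\nu_+/\nu_-$.

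The voltage loop needs integral action, with little phase lag wherever its gain is moderate.

*Proposition 4:* For every $\eta_1\in(0,1)$ there is a filter

$$c(s)=\frac{r_0}{s}+\sum_{k=1}^q\frac{r_k}{s+b_k},\qquad r_0,r_k,b_k>0,$$

such that

$$|\arg c(s)|\,\min\{|c(s)|,|c(s)|^{-1}\}<\eta_1\qquad\text{on }\mathbb U\setminus\{0\}.\tag{12}$$

*Proof:* All terms of such a sum lie in the fourth quadrant. Hence $|\arg c|\le\pi/2$ and $c(|s|)/\sqrt2\le|c(s)|\le\sqrt2\,c(|s|)$. Put $a=\eta_1/2$ and $\Lambda=(5/\eta_1)^{1/a}$. The function

$$s^{-a}=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{b^{-a}}{s+b}\,db$$

is approximated uniformly on $\{s\in\mathbb U:\Lambda^{-1}\le|s|\le\Lambda\}$ by Riemann sums of the truncated integral, to which a small term $r_0/s$ may be added. A close enough approximation has $|\arg c|<\eta_1$ on this set, $c(\Lambda^{-1})>4/\eta_1$, and $c(\Lambda)<\eta_1/4$. Outside the set, monotonicity of $c$ on the positive axis bounds the left side of (12) by $(\pi/2)\sqrt2\,\eta_1/4<\eta_1$. ∎

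### B. The Distributed Control System

With $\tilde V_i=V_i-V_{\rm nom}$, generator $i$ implements

$$
\begin{aligned}
u_i&=R_i^DI_i+\sigma_i-k_Pe_i-k_Ix_i,\qquad\dot x_i=e_i,\\
\dot e_i&=-\varepsilon e_i+2\alpha_i\textstyle\sum_la_{il}\big[(\lambda_i-e_i)-(\lambda_l-e_l)\big],\\
\dot\sigma_i&=-2\alpha_i\Big[\textstyle\sum_la_{il}(\sigma_i-\sigma_l)+\varepsilon w_i\big(r_0\tilde V_i+\sum_{k=1}^qr_k(\tilde V_i-\zeta_{ik})\big)\Big],\\
\dot\zeta_{ik}&=\varepsilon b_k(\tilde V_i-\zeta_{ik}),\qquad k=1,\dots,q.
\end{aligned}\tag{13}
$$

As in [1], each generator sends two scalars to its neighbors. Here they are $\lambda_i-e_i$ and $\sigma_i$.

Take $\delta$ and $\eta$ from Proposition 3, and the filter from Proposition 4 with $\eta_1=\eta/\rho_+$. Put $r=\sum_{k=0}^qr_k$ and $\omega_0=\min\{\delta/\tau,\ \delta\nu_-/4\}$. Choose positive gains such that

$$k_I\le k_P\nu_-,\qquad\varepsilon\le\omega_0,\qquad16\kappa r\rho_+\varepsilon<\omega_0.\tag{14}$$

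### C. Stability and Equilibrium Analysis

*Proposition 5:* Let $\tau<\infty$ and let Assumption 1 hold. For every network in $\mathcal N_\tau$, every solution of (2), (13) with the gains (14) converges exponentially to an equilibrium satisfying (5). In particular, $(\alpha,w)$ is $\tau$-admissible.

*Proof:* The closed loop is affine, and it conserves $p^\top(e+\varepsilon x)$. At an equilibrium, $e=0$, $\mathcal H\lambda=0$, and $\zeta_{ik}=\tilde V_i$. Summing the equations for $\sigma_i$ with the weights $p_i$ then gives $w^\top\tilde V=0$. Thus all equilibria satisfy (5).

It suffices to prove that the system matrix is Hurwitz on the invariant hyperplane $p^\top(e+\varepsilon x)=0$. Suppose that it has an eigenvalue $s$ there with $\operatorname{Re}s\ge0$. By conjugation, take $s\in\mathbb U$. From now on the variables denote the amplitudes of the eigenvector, so $I_i=p_i\lambda_i$.

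*Step 1: Zero frequency.* If $s=0$, the preceding argument gives $I=\mu p$ for a scalar $\mu$, and $0=w^\top V=\mu\,w^\top Z(0)p$. Hence $\mu=0$, the electric states and $\zeta$ vanish, and $\sigma=k_Ix$ is a multiple of $\mathbf1$. On the hyperplane this multiple is zero, a contradiction.

*Step 2: The loop equation.* Let $s\ne0$. If $V=0$, the real part of (3) with $\phi=v$ shows that all electric states vanish. By (13), so do the controller states. Thus $V\ne0$. Eliminating the controller states gives

$$V+K\lambda=-\Delta V,\tag{15}$$

where, with $y=s/(k_Ps+k_I)\in\mathbb U\setminus\{0\}$ and $c=c(s/\varepsilon)$,

$$K=y^{-1}\big((s+\varepsilon)\mathcal I+\mathcal H\big)^{-1}\mathcal H,\qquad\Delta=sc\,(s\mathcal I+\mathcal H)^{-1}\operatorname{diag}\{d_i\}.$$

Let the subscript $\perp$ denote the component orthogonal to $\mathbf1$. Since $|sc|\le\varepsilon r$,

$$\langle\mathbf1,\Delta V\rangle=c\,w^\top V,\qquad\|\Delta V\|\le\frac{\varepsilon r\rho_+}{|s|}\|V\|,\qquad\|(\Delta V)_\perp\|\le\frac{\varepsilon r\rho_+}{\nu_-}\|V\|.\tag{16}$$

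*Step 3: Low frequencies.* Let $0<|s|\le\omega_0$. Inverting $K$ on $\mathbf1^\perp$ in (15) gives $\lambda_\perp=-y(V_\perp+g)$, where

$$g=(\Delta V)_\perp+(s+\varepsilon)\mathcal H^{-1}\big(V_\perp+(\Delta V)_\perp\big).$$

By (14), $|s+\varepsilon|/\nu_-\le\delta/2$ and $\varepsilon r\rho_+/\nu_-\le\delta/64$. Hence $\|g\|\le\delta\|V\|$. Collecting the multiples of $\mathbf1$ yields (6) with a complex $\mu$, and a rotation of the eigenvector makes $\mu\ge0$. By (4) and $\tau\omega_0\le\delta$, the vector $V$ is a $\delta$-response.

The inner product of $\mathbf1$ with (15) is

$$p^\top V+c\,w^\top V=0.\tag{17}$$

For $t=1/(1+|c|)$, it follows that

$$|w_t^\top V|=\frac{|1-e^{\mathrm j\arg c}|}{1+|c|}\,|c|\,|w^\top V|=\frac{|1-e^{\mathrm j\arg c}|}{1+|c|}\,|p^\top V|.$$

Both $|w^\top V|$ and $|p^\top V|$ are at most $\rho_+\|V\|_1$. Therefore (12) gives $|w_t^\top V|<\eta\|V\|_1$, contrary to (10).

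*Step 4: High frequencies.* Let $|s|>\omega_0$, and put $\vartheta=\varepsilon r\rho_+/|s|<1/16$. Write $\lambda=\lambda_0\mathbf1+\sum_\nu\lambda^{(\nu)}$, where $\lambda^{(\nu)}$ lies in the eigenspace of $\mathcal H$ for the eigenvalue $\nu>0$. On that eigenspace, $K$ acts as the scalar

$$K_\nu=\frac{k_Ps+k_I}{s}\,\frac{\nu}{s+\varepsilon+\nu}.$$

Since $k_I/k_P\le\nu$, we have $\arg K_\nu\in[-\pi/2,0]$. The ratio of any two of the moduli $|K_\nu|$ is at most $\kappa$. Define

$$E=\sum_{kl}|y_{kl}||v_k-v_l|^2+\sum_k|y_k||v_k|^2>0,\qquad F=\sum_\nu|K_\nu|\,\|\lambda^{(\nu)}\|^2.$$

By the conjugate of (3) with $\phi=v$, the number $\langle\lambda,V+K\lambda\rangle$ is a sum of terms whose moduli add up to $E+F$. Their arguments lie in $[-\pi/2,\varphi]$, where $\varphi=\arctan(\tau|s|)$. Projection on the bisector of this sector gives

$$|\langle\lambda,V+K\lambda\rangle|\ge\cos\Big(\frac\pi4+\frac\varphi2\Big)(E+F)\ge\frac{\cos\varphi}{2}(E+F)\ge\frac{E+F}{2(1+\tau|s|)}.\tag{18}$$

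Next we bound $\langle\lambda,\Delta V\rangle$. By (15) and (16), $\|V\|\le2\|K\lambda\|$, so $\|V\|\|\lambda_\perp\|\le2\kappa F$. Taking $\phi_k=|v_k|$ in (3) gives $\big|\sum_i|V_i|I_i\big|\le E$, and hence

$$|\lambda_0|\,\|V\|_1\le E+\|V\|\|\lambda_\perp\|.$$

Together with (16), these bounds yield

$$|\langle\lambda,\Delta V\rangle|\le\vartheta\big(|\lambda_0|\|V\|_1+\|V\|\|\lambda_\perp\|\big)\le4\kappa\vartheta(E+F).\tag{19}$$

Equations (15), (18), and (19) require $8\kappa\vartheta(1+\tau|s|)\ge1$. However, (14) gives

$$8\kappa\vartheta(1+\tau|s|)<\tfrac12(\omega_0/|s|+\tau\omega_0)\le1.$$

This contradiction completes the proof. ∎

*Corollary 1:* Let $\tau<\infty$ and $\rho_+<e^{2\pi}$. Allow constant power loads and arbitrary $C^3$ costs $\mathcal C_i$ with $\mathcal C_i''>0$. In (13), use $\lambda_i=\mathcal C_i'(I_i)$ and replace $2\alpha_i$ by $\mathcal C_i''(I_i)$. Then every equilibrium satisfies (5). Suppose that, at an equilibrium,

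$$G_k>P_k^{\rm cte}/v_k^2,\qquad1\le w_i\,\mathcal C_i''(I_i)\le\rho_+$$

for all $k$ and $i$, and that the nonzero eigenvalues of $\operatorname{diag}\{\mathcal C_i''(I_i)\}\mathcal L$ lie in $[\nu_-,\nu_+]$. Then, with the gains (14), this equilibrium is locally exponentially stable modulo the shifts $(x,\sigma)\mapsto(x+a\mathbf1,\sigma+k_Ia\mathbf1)$, which do not affect the electric variables.

*Proof:* The equilibrium argument is unchanged. The expressions multiplied by $\mathcal C_i''(I_i)$ vanish at equilibrium, so differentiating this factor contributes nothing. The Jacobian is therefore a system matrix covered by Proposition 5, with the conductances $G_k-P_k^{\rm cte}/v_k^2$. Its only eigenvalue outside the open left half-plane is a simple zero, whose eigenvector is the shift. The vector field is invariant under the shift, so the Jacobian of the quotient system is Hurwitz. ∎

*Remark 1:* If $\rho_+<3+2\sqrt2$, the filter can be the integrator $c(s)=1/s$. Choose $a<1$ with $(\rho_+-1)/(\rho_++1)<a/\sqrt2$, and take $\delta<1$ from Proposition 1 for the test field $\Phi(v)=(1+\mathrm j)v-a|v|$. Then $|p^\top V|\ge a\|V\|_1/\sqrt2$, so

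$$\Big|w^\top V-\frac{\rho_++1}{2}p^\top V\Big|\le\frac{\rho_+-1}{2}\|V\|_1<\frac{\rho_++1}{2}|p^\top V|.$$

Thus $w^\top V/p^\top V$ has positive real part. Equation (17) gives $s=-\varepsilon\,w^\top V/p^\top V$, which supplies the contradiction in Step 3. The other steps do not use (12).

## IV. Limits of Linear Time-Invariant Control

### A. Zeros of Slow Networks

A sufficiently slow network sees only the steady-state behavior of the controller, and this behavior is fixed by (5).

*Proposition 6:* Let $Z_h$, $h>0$, be impedances of networks in $\mathcal N_\tau$. Suppose that $Z_h(hs)\to Z_*(s)$ locally uniformly in $\operatorname{Re}s>0$ as $h\to0$. If $w^\top Z_*(s)p$ has a zero in $\operatorname{Re}s>0$ and is not identically zero, then $(\alpha,w)$ is not $\tau$-admissible.

*Proof:* Suppose that a $\tau$-universal controller exists, with transfer matrix $-K(s)$. For every network, $Z+K$ is invertible as a rational matrix, because $K$ is proper and $Z(s)/s\to\operatorname{diag}\{L_i^{\mathcal G}\}$ at infinity.

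Fix a reference network in $\mathcal N_\tau$ with $n$ buses and one generator at each. Denote its matrices by $Z_0$ and $\Gamma_0$, and put

$$S=(Z_0+K)^{-1},\qquad T=KS.$$

Compare two solutions with the same initial state whose load currents differ by $\iota\in\mathbb R^n$. The differences in $I$ and $V$ have the Laplace transforms $S\Gamma_0^{-1}\iota/s$ and $-T\Gamma_0^{-1}\iota/s$. Both solutions converge to (5). Hence $S$ and $T$ have no pole at zero, the range of $S(0)$ lies in $\operatorname{span}\{p\}$, and $w^\top T(0)=0$.

Since $Z_0S+T=\mathcal I$, the map $a\mapsto(S(0)a,T(0)a)$ is injective. By dimension, it maps $\mathbb C^n$ onto $\operatorname{span}\{p\}\times\ker w^\top$. Consequently,

$$\det\big(Z_*(s)S(0)+T(0)\big)=0\iff w^\top Z_*(s)p=0.$$

Apply Hurwitz's theorem to $\det(Z_hS+T)$ evaluated at $hs$. For small $h$, it shows that $Z_hS+T$ is analytic and singular at some point with positive real part.

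On the other hand, $(Z_h+K)^{-1}\operatorname{diag}\{L_i^{\mathcal G}\}\iota$ is the transform of the change in $I$ caused by a change $\iota$ in $I(0)$. These responses are bounded, so $(Z_h+K)^{-1}$ has no pole in $\operatorname{Re}s>0$. The same then holds for

$$(Z_hS+T)^{-1}=(Z_0+K)(Z_h+K)^{-1}=\mathcal I+(Z_0-Z_h)(Z_h+K)^{-1},$$

a contradiction. ∎

### B. A Tapered Feeder

For disjoint nonempty sets $\mathcal A$ and $\mathcal B$ of generators, write $p(\mathcal A)=\sum_{i\in\mathcal A}p_i$, and likewise for $w$. Define

$$X=\ln\frac{p(\mathcal A)}{p(\mathcal B)},\qquad Y=\ln\frac{w(\mathcal B)}{w(\mathcal A)}.$$

*Proposition 7:* If $XY>\pi^2$ for some $\mathcal A$ and $\mathcal B$, then $(\alpha,w)$ is not $\tau$-admissible for any $\tau>0$. If $\rho>1$, then $(\alpha,w)$ is not $\infty$-admissible.

*Proof:* For the second claim, choose two single generators with different $d_i$ as $\mathcal A$ and $\mathcal B$. In both cases $X+Y\ne0$. Consider the tapered RC line

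$$v'=-e^{(X-Y)\xi}J,\qquad J'=-se^{-(X-Y)\xi}v,\qquad0\le\xi\le1.\tag{20}$$

At the nonreal frequency

$$s_0=(X+\mathrm j\pi)(Y+\mathrm j\pi)=XY-\pi^2+\mathrm j\pi(X+Y),$$

it has the solution $v=e^{-(Y+\mathrm j\pi)\xi}$, $J=(Y+\mathrm j\pi)e^{-(X+\mathrm j\pi)\xi}$. Let $\Psi(s)$ be the transition matrix of (20) from $0$ to $1$. The entire function

$$\det\big(\Psi(s)+\operatorname{diag}\{e^{-Y},e^{-X}\}\big)$$

vanishes at $s_0$. At zero it equals $(1+e^{-Y})(1+e^{-X})\ne0$.

Replace the line by a ladder with nodes $0,\dots,N$ and equations

$$v_k=v_{k-1}-R_kJ_{k-1},\qquad J_k=J_{k-1}-sC_kv_k,\qquad k=1,\dots,N,$$

where $R_k=e^{(X-Y)k/N}/N$, $C_k=e^{-(X-Y)k/N}/N$, and $C_0=0$. This is an Euler scheme for (20), so its transition matrix converges to $\Psi$ locally uniformly in $s$. By Hurwitz's theorem, for large $N$ there are a nonreal $s_1$ near $s_0$ and a nonzero ladder solution at $s_1$ with

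$$v_N=-e^{-Y}v_0,\qquad J_N=-e^{-X}J_0.\tag{21}$$

The nodal matrix of the ladder is invertible for $s\notin(-\infty,0]$. In particular, $J_0\ne0$.

Attach $\mathcal A$ to node $0$ and $\mathcal B$ to node $N$. Let $Z_*$ be the resulting impedance, with zero rows and columns for the other generators. Put $\mu=J_0/p(\mathcal A)$. By (21), the currents injected at the two ends are $\mu p(\mathcal A)$ and $\mu p(\mathcal B)$, and $w(\mathcal A)v_0+w(\mathcal B)v_N=0$. Therefore $w^\top Z_*(s_1)p=0$. For real $s>0$, the nodal matrix is an irreducible nonsingular M-matrix, so $w^\top Z_*(s)p>0$.

For the first claim, we may assume $\tau<\infty$ and $\operatorname{Re}s_1>0$. Build a network in $\mathcal N_\tau$ as follows. Keep the resistances $R_k$, and give node $k$ the capacitance $1+C_k/h$ and the conductance $h$. Give the output lines the resistance $h$. Attach any remaining generators to one more bus, with capacitance $1$ and conductance $1/h$, joined to node $0$ by a line of resistance $1/h$. Set $L=\tau R$ on all lines. Then $Z_h(hs)\to Z_*(s)$ locally uniformly in $\operatorname{Re}s>0$, and Proposition 6 applies.

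For the second claim, use this network with $\tau=1$, but change the $k$th ladder line to have resistance $h$ and inductance $R_k/h$. Now $Z_h(hs)\to sZ_*(s^2)$. Since $s_1$ is nonreal, it has a square root with positive real part. Proposition 6 applies in $\mathcal N_\infty$. ∎

*Corollary 2:* Let $0<\tau<\infty$.

1. Every pair $(\alpha,w)$ with $\rho<e^{2\pi}$ is $\tau$-admissible. For each $\rho>e^{2\pi}$, some pair with $n=2$ is not.
2. Fix a finite catalogue of generator types $(\alpha_i,w_i)$, and compute $\rho$ over the types. If $\rho<e^{2\pi}$, every fleet built from the catalogue is $\tau$-admissible. If $\rho>e^{2\pi}$, some fleet is not.
3. Two generators are $\tau$-admissible if (1) holds, and are not if the reverse strict inequality holds.

*Proof:* The positive claims follow from Proposition 5, and the negative claim in item 3 from Proposition 7. For item 1, take $p=(\sqrt\rho,1)$ and $w$ proportional to $(1,\sqrt\rho)$. Then $X=Y=\frac12\ln\rho>\pi$. For item 2, let $\mathcal A$ consist of copies of a type with the smallest $d_i$, and $\mathcal B$ of copies of a type with the largest. Then $X+Y=\ln\rho$. A suitable ratio $|\mathcal A|/|\mathcal B|$ brings both $X$ and $Y$ arbitrarily close to $\frac12\ln\rho>\pi$. ∎

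## V. Case Studies

The following cases are consequences of the results above and involve no simulation.

### A. The Six-Generator Test System

In the test microgrid of [1], every line has $L/R=100\,\mu\mathrm s$, and the coefficients $\alpha_i$ range from $0.08$ to $0.19$. The plain voltage average corresponds to $\rho=2.375<3+2\sqrt2$. By Remark 1, controller (13) regulates it with $q=0$, that is, with three states per generator. One tuning serves these generators on every network in $\mathcal N_\tau$ with $\tau=100\,\mu\mathrm s$. With constant power loads, Corollary 1 applies.

### B. The Plain Average for Larger Fleets

Let all weights be equal, so that $\rho=\max_i\alpha_i/\min_i\alpha_i$, and let $\tau<\infty$. Two generators are admissible whatever their costs, because the left side of (1) is zero. Any number of generators is admissible if $\rho\le535$.

Now let $n\ge24$ and $\alpha_i=536\,\alpha_1$ for $i\ge2$. Take $\mathcal A=\{1\}$, and let $\mathcal B$ consist of $23$ other generators. Then

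$$XY=\ln(536/23)\,\ln23=9.872\ldots>\pi^2=9.869\ldots,$$

so this fleet is not admissible. For every $n\ge24$, the largest cost spread that can always be accommodated thus lies between $535$ and $536$.

## VI. Conclusions

For finite-dimensional LTI control from the generator currents, the voltage weights of [1] are unavoidable if the lines may be arbitrarily inductive. Any finite bound on $L/R$ allows the products $w_i\alpha_i$ to spread by any factor below $e^{2\pi}$. This constant is sharp and does not depend on the bound, and a distributed controller covers the whole range below it.

The destabilizing networks depend on the controller and have large RC time constants. The obstruction therefore does not exclude designs that use bounds on those constants, nor does it cover nonlinear or adaptive controllers. The gains (14) are sufficient and have not been optimized. The equality cases remain open, as does the exact criterion for an individual fleet with $n\ge3$ and $\rho>e^{2\pi}$.
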